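\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SN}{\mathcal{SN}}
\newcommand{\ESN}{\mathcal{ESN}}
\newcommand{\SNTH}{\mathcal{SNTH}}
\newcommand{\bP}{\bar{\bm\Psi}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf Short Proofs for the Multivariate\\[4pt] Skew-Normal-Tukey-$h$ Distribution}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We give a short, self-contained derivation of the density, conditional distributions and moments of the skew-normal-Tukey-$h$ distribution of Mondal and Genton. Their moment formulas rest on eight separate integrals and on quoted moments of skew-normal families. We replace all of these by one Gaussian identity, applied before the latent vector is truncated, which gives the conditional and unconditional product moments of every order. We also show by one integration by parts that, in any dimension, the Fisher information matrix at zero skewness is nonsingular if and only if all tail-thickness parameters are positive. This supplies a hypothesis missing from their bivariate statement and settles their conjecture for higher dimensions.

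\medskip
\noindent{\bf Keywords:} Exponential tilting; Fisher information; Product moments; Skew-normal; Tukey-$h$.

\section{Introduction}

A parametric model for skewed and heavy-tailed multivariate data is most useful when its likelihood, conditional distributions and moments are explicit. The skew-normal-Tukey-$h$ ($\SNTH$) distribution of \citet{MG}, hereafter MG, achieves this by combining two operations on a Gaussian vector:
\begin{enumerate}
\item {\bf Selection} on the sign of a hidden Gaussian variable, which produces the skew-normal distribution of \citet{AD}.
\item {\bf Transformation} of each component by $z\mapsto z\exp(hz^2/2)$, which gives each marginal its own tail-thickness \citep{FG,Goerg}.
\end{enumerate}

MG label no statement as a theorem. We take their main result to be the closed-form description of the family in their Propositions 1--9: the density, the distribution function, the marginal and conditional distributions, and the unconditional and conditional moments. Most of the work lies in the moments. MG evaluate eight integrals, each time rewriting the integrand in terms of an extended or ordinary skew-normal density with new parameters, whose moments they quote from \citet{AC}. Their inferential result, Proposition 11, concerns the Fisher information matrix at zero skewness in dimension two. Its proof lists the scores in terms of Lambert's $W$ function and asserts that they are linearly independent. Higher dimensions are left as a conjecture.

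In this article, we prove all of these results using only elementary facts about Gaussian vectors. The simplification comes from performing the selection last. A product of Tukey-$h$ transforms is a monomial times the exponential of a quadratic form. That exponential turns one Gaussian law into another, and the selection then costs a single factor $\Phi$. No skew-normal distribution has to be reparameterized, no skew-normal moment is quoted, and Lambert's function is never differentiated. Four of MG's statements (Propositions 5, 6, 9 and 11) need a correction as printed, and we give the reason for each where it arises. Their numbering refers throughout to the arXiv version.

The tools are classical. The selection representation is due to \citet{AD}; see also \citet{ABG}. Obtaining moments of truncated Gaussian vectors from a generating function goes back to \citet{Tallis}. Moments and generating functions of skew-normal quadratic forms were studied by \citet{GHL} and \citet{GH}, and moments of Tukey transforms of Gaussian fields by \citet{XG}. Completing the square is also the first step of MG's integrals. \citet{Vila} use selection to study general component-wise transformations of extended skew-elliptical vectors, and express the moments by differential operators acting on the transformation. For singular information caused by collinear location and skewness scores, see \citet{LP} and \citet{HL}. Splitting a score into a marginal part and a correlation part is familiar from Gaussian copula models \citep{SAW}.

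Section 2 sets up the model. Section 3 derives its distributional properties, with the key identity in Section 3.2. Section 4 treats the Fisher information matrix, and Section 5 concludes.

\section{Multivariate Skew-Normal-Tukey-$h$ Distribution}

We write $\phi_p(\cdot;\bm\mu,\bm\Omega)$ and $\Phi_p(\cdot;\bm\mu,\bm\Omega)$ for the probability density function (pdf) and cumulative distribution function (cdf) of $\mathcal N_p(\bm\mu,\bm\Omega)$, and $\phi$, $\Phi$ for those of $\mathcal N(0,1)$. Throughout, $b=2\phi(0)=\sqrt{2/\pi}$.

\subsection{Extended Skew-Normal Distribution}

Let $T\sim\mathcal N(\gamma,1)$ and $\bm W\sim\mathcal N_p(\bm0,\bm\Psi)$ be independent, with $\bm\Psi$ positive definite. For $\bm m,\bm\eta\in\mathbb R^p$, put
\begin{equation}\label{eq:X}
\bm X=\bm m+\bm\eta T+\bm W .
\end{equation}
Then $\bm X$ has mean $\bm\mu=\bm m+\gamma\bm\eta$ and covariance matrix $\bm\Omega=\bm\Psi+\bm\eta\bm\eta^\top$. Let $\rho=(1+\bm\eta^\top\bm\Psi^{-1}\bm\eta)^{1/2}$. As a function of $t$, the log-density of $(\bm X,T)$ at $(\bm x,t)$ is $-\rho^2t^2/2+t\{\gamma+\bm\eta^\top\bm\Psi^{-1}(\bm x-\bm m)\}$ plus a constant. Hence
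\begin{equation}\label{eq:T}
(\rho T\mid\bm X=\bm x)\sim\mathcal N\left(\frac{\gamma+\bm\eta^\top\bm\Psi^{-1}(\bm x-\bm m)}{\rho},\,1\right).
\end{equation}
By Bayes' formula, $\bm Z=(\bm X\mid T>0)$ has pdf
\begin{equation}\label{eq:q}
q(\bm z)=\frac{\phi_p(\bm z;\bm\mu,\bm\Omega)}{\Phi(\gamma)}\,
\Phi\left\{\frac{\gamma+\bm\eta^\top\bm\Psi^{-1}(\bm z-\bm m)}{\rho}\right\}.
\end{equation}
This is the pdf by which MG define the extended skew-normal distribution $\ESN_p(\bm m,\bm\Psi,\bm\eta,\gamma)$. The case $\gamma=0$ is the skew-normal distribution $\SN_p(\bm m,\bm\Psi,\bm\eta)$. Deleting rows in \eqref{eq:X} shows that a subvector of $\bm Z$ stays in the family, with the corresponding blocks of $\bm m,\bm\Psi,\bm\eta$ and the same $\gamma$.

\subsection{Skew-Normal-Tukey-$h$ Distribution}

For $h\ge0$, let $\tau_h(z)=z\exp(hz^2/2)$. Since $\tau_h'(z)=(1+hz^2)\exp(hz^2/2)\ge1$, this is a smooth increasing bijection of $\mathbb R$. If $x=\tau_h(z)$, then $w=hz^2$ satisfies $we^w=hx^2$. Thus $w=W_0(hx^2)$ and $z=xe^{-w/2}$, where Lambert's function $W_0$ is the inverse of $w\mapsto we^w$ on $[0,\infty)$. The map $\bm\tau_{\bm h}$ applies $\tau_{h_i}$ to the $i$th component of a vector.

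\begin{definition}[MG]
Let $\bP$ be a positive definite correlation matrix, $\bm\xi,\bm\eta\in\mathbb R^p$, $\bm h\in[0,\infty)^p$, and $\bm\omega=\diag(\omega_{11},\ldots,\omega_{pp})$ with all $\omega_{ii}>0$. Then $\SNTH_p(\bm\xi,\bm\omega,\bP,\bm\eta,\bm h)$ is the law of $\bm Y=\bm\xi+\bm\omega\bm\tau_{\bm h}(\bm Z)$, where $\bm Z\sim\SN_p(\bm0,\bP,\bm\eta)$.
\end{definition}

We recover $\bm Z$ as $\bm g(\bm Y)$, where $\bm g$ has components
\[
g_i(y_i)=x_ie^{-w_i/2},\qquad x_i=(y_i-\xi_i)/\omega_{ii},\qquad w_i=W_0(h_ix_i^2).
\]

\section{Properties of the $\SNTH$ Distribution}

\subsection{Joint, Marginal and Conditional Distributions of $\SNTH$}

The distributions can be read from \eqref{eq:X} with $\bm m=\bm0$, $\gamma=0$ and $\bm\Psi=\bP$.

\begin{proposition}\label{p:law}
Let $\bm Y\sim\SNTH_p(\bm\xi,\bm\omega,\bP,\bm\eta,\bm h)$. Split $\bm Y$ into blocks $\bm Y_1,\bm Y_2$ of sizes $p_1,p_2$, and split $\bm g$ and the parameters accordingly.
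\begin{enumerate}
\item[(a)] The pdf and cdf of $\bm Y$ are
\begin{align*}
f(\bm y)&=2\phi_p\{\bm g(\bm y);\bm0,\bm\Omega\}\,\Phi\left\{\frac{\bm\eta^\top\bP^{-1}\bm g(\bm y)}{\rho}\right\}\prod_{i=1}^p\frac{e^{-w_i/2}}{\omega_{ii}(1+w_i)},\\
F(\bm y)&=2\Phi_{p+1}\left\{\begin{pmatrix}\bm g(\bm y)\\0\end{pmatrix};\bm0,\begin{pmatrix}\bm\Omega&-\bm\eta\\-\bm\eta^\top&1\end{pmatrix}\right\}.
\end{align*}
\item[(b)] $\bm Y_j\sim\SNTH_{p_j}(\bm\xi_j,\bm\omega_{jj},\bP_{jj},\bm\eta_j,\bm h_j)$ for $j=1,2$.
\item[(c)] Put $\bm z_2=\bm g_2(\bm y_2)$, $\bm R=\bP_{12}\bP_{22}^{-1}$ and $\rho_2=(1+\bm\eta_2^\top\bP_{22}^{-1}\bm\eta_2)^{1/2}$. Given $\bm Y_2=\bm y_2$, the vector $\bm Y_1$ has the law of $\bm\xi_1+\bm\omega_{11}\bm\tau_{\bm h_1}(\bm Z_0)$, where
\[
\bm Z_0\sim\ESN_{p_1}\left(\bm R\bm z_2,\ \bP_{11}-\bm R\bP_{21},\ \frac{\bm\eta_1-\bm R\bm\eta_2}{\rho_2},\ \frac{\bm\eta_2^\top\bP_{22}^{-1}\bm z_2}{\rho_2}\right).
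\]
\end{enumerate}
\end{proposition}

\begin{proof}
The pdf is $q\{\bm g(\bm y)\}$ divided by the Jacobian $\prod_i\omega_{ii}\tau_{h_i}'(g_i)=\prod_i\omega_{ii}(1+w_i)e^{w_i/2}$. The cdf is $2\,\mathbb P\{\bm X\le\bm g(\bm y),-T<0\}$. Part (b) follows by deleting rows in \eqref{eq:X}. For (c), write
\[
\bm X_1=\bm R\bm X_2+\frac{\bm\eta_1-\bm R\bm\eta_2}{\rho_2}\,(\rho_2T)+(\bm W_1-\bm R\bm W_2).
\]
The last term is centered Gaussian with covariance matrix $\bP_{11}-\bm R\bP_{21}$, and is independent of $(\bm X_2,T)$. Given $\bm X_2=\bm z_2$, Equation \eqref{eq:T} applied to $\bm X_2$ gives $\rho_2T\sim\mathcal N(\bm\eta_2^\top\bP_{22}^{-1}\bm z_2/\rho_2,1)$. So the display is again of the form \eqref{eq:X}, and the selection event is $\{\rho_2T>0\}$.
\end{proof}

These are MG's Propositions 1, 2, 3 and 6. Their form of the Jacobian follows from $h_ix_i^2+e^{w_i}=(1+w_i)e^{w_i}$. Their Proposition 6 omits $\bm\xi_1$ and $\bm\omega_{11}$, so it describes the standardized vector $\bm\omega_{11}^{-1}(\bm Y_1-\bm\xi_1)$.

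\subsection{Product Moments of $\SNTH$}

By Proposition \ref{p:law}(c), both the conditional and the unconditional moments reduce to those of $\bm\tau_{\bm h}(\bm Z)$ for an $\ESN$ vector $\bm Z$. The next proposition gives them all.

\begin{proposition}\label{p:main}
Let $\bm Z\sim\ESN_p(\bm m,\bm\Psi,\bm\eta,\gamma)$ and $\bm V=\bm\tau_{\bm h}(\bm Z)$. Let $i_1,\ldots,i_n$ be a list of indices in which $i$ occurs $k_i$ times, and put $\bm K=\diag(k_1h_1,\ldots,k_ph_p)$. Assume that all eigenvalues of $\bm\Omega\bm K$ are less than $1$, and define
\begin{gather*}
\bm B=(\mathbf I-\bm\Omega\bm K)^{-1},\qquad \bm a=\bm B\bm\mu,\qquad \bm A=\bm B\bm\Omega,\qquad c=(\det\bm B)^{1/2}\exp(\bm\mu^\top\bm K\bm a/2),\\
s=(1+\bm\eta^\top\bm K\bm B\bm\eta)^{1/2},\qquad \bm d=\bm B\bm\eta/s,\qquad r=(\gamma+\bm\eta^\top\bm K\bm a)/s .
\end{gather*}
Then $V_{i_1}\cdots V_{i_n}$ is integrable, and
\begin{equation}\label{eq:M}
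\E(V_{i_1}\cdots V_{i_n})=\frac{\partial^nM(\bm0)}{\partial t_{i_1}\cdots\partial t_{i_n}},\qquad
M(\bm t)=c\,e^{\bm a^\top\bm t+\bm t^\top\bm A\bm t/2}\,\frac{\Phi(r+\bm d^\top\bm t)}{\Phi(\gamma)} .
\end{equation}
\end{proposition}

\begin{proof}
We have $V_{i_1}\cdots V_{i_n}=Z_{i_1}\cdots Z_{i_n}\exp(\bm Z^\top\bm K\bm Z/2)$. It therefore suffices to show that $\E\exp(\bm t^\top\bm Z+\bm Z^\top\bm K\bm Z/2)=M(\bm t)$ for all $\bm t$, because an everywhere finite Laplace transform may be differentiated under the integral sign.

Let $\bm\nu$ and $\bm C$ be the mean and covariance matrix of the Gaussian vector $(\bm X,T)$, and define $\bm L$ and $\bm N$ by
\[
\bm\nu=\begin{pmatrix}\bm\mu\\\gamma\end{pmatrix},\quad
\bm C=\begin{pmatrix}\bm\Omega&\bm\eta\\\bm\eta^\top&1\end{pmatrix},\quad
\bm L=\begin{pmatrix}\bm K&\bm0\\\bm0^\top&0\end{pmatrix},\quad
\bm N=(\mathbf I-\bm C\bm L)^{-1}=\begin{pmatrix}\bm B&\bm0\\\bm\eta^\top\bm K\bm B&1\end{pmatrix}.
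\]
The eigenvalues of $\bm C\bm L$ are $0$ and those of $\bm\Omega\bm K$, so $(\bm N\bm C)^{-1}=\bm C^{-1}-\bm L$ is positive definite. Completing the square gives
\begin{equation}\label{eq:tilt}
e^{\bm u^\top\bm L\bm u/2}\,\phi_{p+1}(\bm u;\bm\nu,\bm C)=c\,\phi_{p+1}(\bm u;\bm N\bm\nu,\bm N\bm C),
\end{equation}
where the constant, found at $\bm u=\bm0$, is $(\det\bm N)^{1/2}\exp(\bm\nu^\top\bm L\bm N\bm\nu/2)=c$. The new mean and covariance matrix are
\[
\bm N\bm\nu=\begin{pmatrix}\bm a\\sr\end{pmatrix},\qquad
\bm N\bm C=\begin{pmatrix}\bm A&s\bm d\\s\bm d^\top&s^2\end{pmatrix}.
\]
Weighting this Gaussian law by $e^{\bm t^\top\bm X}$ multiplies its mass by $e^{\bm a^\top\bm t+\bm t^\top\bm A\bm t/2}$, preserves its covariance matrix, and moves the mean of $T$ to $s(r+\bm d^\top\bm t)$. The event $T>0$ then carries the fraction $\Phi(r+\bm d^\top\bm t)$ of the mass. Dividing by the original probability $\mathbb P(T>0)=\Phi(\gamma)$ gives $M(\bm t)$.
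\end{proof}

The eigenvalues of $\bm\Omega\bm K$ are those of $\bm\Omega^{1/2}\bm K\bm\Omega^{1/2}$, and hence are nonnegative. The hypothesis is equivalent to positive definiteness of $\bm\Omega^{-1}-\bm K$, and it holds whenever the trace $\sum_ik_ih_i\Omega_{ii}$ is less than $1$. The proposition may be applied to the subvector whose indices occur in the list, so means and covariances need only scalars and $2\times2$ matrices.

\subsection{Mean, Variance-Covariance, Skewness and Kurtosis of $\SNTH$}

\begin{proposition}\label{p:mom}
Let $\bm Y\sim\SNTH_p(\bm\xi,\bm\omega,\bP,\bm\eta,\bm h)$, $V_i=(Y_i-\xi_i)/\omega_{ii}$ and $D_n=1-nh_i(1+\eta_i^2)$. The $n$th formula below holds when $D_n>0$:
\begin{align*}
\E(V_i)&=\frac{b\,\eta_i}{(1-h_i)^{1/2}D_1},&
\E(V_i^2)&=\frac{1+\eta_i^2}{D_2^{3/2}},\\
\E(V_i^3)&=\frac{b\,\eta_i(2\eta_i^2+3D_3)}{(1-3h_i)^{3/2}D_3^2},&
\E(V_i^4)&=\frac{3(1+\eta_i^2)^2}{D_4^{5/2}}.
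\end{align*}
For $i\ne j$, let $\bm\Omega_{i,j}$ be the corresponding $2\times2$ block of $\bP+\bm\eta\bm\eta^\top$. If $\bm A=\{\bm\Omega_{i,j}^{-1}-\diag(h_i,h_j)\}^{-1}$ is positive definite, then
\[
\E(V_iV_j)=(\det\bm A/\det\bm\Omega_{i,j})^{1/2}A_{12}.
\]
\end{proposition}

\begin{proof}
Here $\bm\mu=\bm0$ and $\gamma=0$, so $\bm a=\bm0$, $r=0$ and $M(\bm t)=2c\,e^{\bm t^\top\bm A\bm t/2}\Phi(\bm d^\top\bm t)$. For the pair $(i,j)$, the mixed derivative at $\bm0$ is $cA_{12}$, and $c^2=\det\bm B=\det\bm A/\det\bm\Omega_{i,j}$. For the index $i$ repeated $n$ times, we have $B=1/D_n$ and $s^2=(1-nh_i)/D_n$, so
\[
c=D_n^{-1/2},\qquad A=(1+\eta_i^2)/D_n,\qquad d=\eta_i\{(1-nh_i)D_n\}^{-1/2}.
\]
Since $2\Phi(x)=1+b(x-x^3/6)+O(x^5)$, the first four derivatives of $M$ at $0$ are $bcd$, $cA$, $bcd(3A-d^2)$ and $3cA^2$. Substitute the values above in the $n$th derivative.
\end{proof}

Now $\E(Y_i)=\xi_i+\omega_{ii}\E(V_i)$ and $\operatorname{Cov}(Y_i,Y_j)=\omega_{ii}\omega_{jj}\{\E(V_iV_j)-\E(V_i)\E(V_j)\}$, which is MG's Proposition 4. Centering the third and fourth moments gives Pearson's skewness and kurtosis, which is their Proposition 5. The latter prints $1+\eta^2$ in place of $(1+\eta^2)^2$ in the fourth moment. The square is needed, because $V_i^2/(1+\eta_i^2)\sim\chi^2_1$ when $h_i=0$. Also, the last term of their third central moment should be $2\{\E(Y)\}^3$.

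\subsection{Conditional Mean and Variance-Covariance of $\SNTH$}

\begin{proposition}\label{p:cond}
In Proposition \ref{p:law}(c), denote the parameters of $\bm Z_0$ by $(\bm m,\bm\Psi,\bm\eta,\gamma)$, and let $\bm V=\bm\tau_{\bm h_1}(\bm Z_0)$. Then
\begin{align*}
\E(V_i)&=\frac{c}{\Phi(\gamma)}\{a_i\Phi(r)+d_i\phi(r)\},\\
\E(V_iV_j)&=\frac{c}{\Phi(\gamma)}\{(A_{ij}+a_ia_j)\Phi(r)+(a_id_j+a_jd_i-rd_id_j)\phi(r)\},
\end{align*}
with the constants of Proposition \ref{p:main} for the lists $(i)$ and $(i,j)$, respectively. The first formula holds if $h_i\Omega_{ii}<1$. The second holds if $h_i\Omega_{ii}+h_j\Omega_{jj}<1$, and allows $i=j$.
\end{proposition}

\begin{proof}
The trace condition is satisfied. Differentiate \eqref{eq:M} once and twice, using $\phi'(r)=-r\phi(r)$.
\end{proof}

This gives the conditional means, variances and covariances of MG's Propositions 7--9, on parameter ranges that contain theirs. The following translation is needed only to compare notation. Their $\tilde{\bm\xi}$ and $\tilde{\bm\Omega}$ are $\bm a$ and $\bm A$, and they put $\tilde{\bm\omega}=\diag(\bm A)^{1/2}$, $\tilde{\bm\alpha}=\tilde{\bm\omega}\bm\Psi^{-1}\bm\eta/\rho$ and $\tilde\alpha_0=\{\gamma+\bm\eta^\top\bm\Psi^{-1}(\bm a-\bm m)\}/\rho$. The weight in \eqref{eq:tilt} depends on $\bm X$ only, so \eqref{eq:T} remains true under the new law. That is, $\rho T=\tilde\alpha_0+\tilde{\bm\alpha}^\top\tilde{\bm\omega}^{-1}(\bm X-\bm a)+\varepsilon$, with $\varepsilon$ standard normal and independent of $\bm X$. Dividing the mean of $T$, and its covariance with $\bm X$, by its standard deviation identifies $r$ and $\bm d$ with their $\tilde\tau$ and $\tilde{\bm\omega}\tilde{\bm\delta}$.

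MG's Proposition 9 has $m_i,m_j$ where the second formula above has $a_i,a_j$. To see that this must be corrected, take $\bm\eta=\bm0$ and a diagonal conditional scale matrix $\bm\Psi$. Then $V_i$ and $V_j$ are independent, whereas the printed covariance is $c(m_im_j-a_ia_j)$, which is nonzero if $m_im_j\ne0$ and $h_i>0$.

\section{Inference for the $\SNTH$ Distribution}

Let $\bm\theta$ collect $\xi_i,\omega_{ii},\eta_i,h_i$ for all $i$, and $\bar\Psi_{ij}$ for $i<j$. Let $\mathcal I(\bm\theta)$ be the Fisher information matrix, with derivatives in $h_i$ taken from the right when $h_i=0$. We determine its rank at $\bm\eta=\bm0$ by working with the latent variable.

\begin{proposition}\label{p:fisher}
For every $p\ge1$, the matrix $\mathcal I(\bm\theta)$ is finite at $\bm\eta=\bm0$, and its null space there has dimension $\#\{i:h_i=0\}$. In particular, it is nonsingular if and only if all $h_i>0$.
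\end{proposition}

\begin{proof}
Let a dot denote differentiation in a fixed direction $\dot{\bm\theta}$, at fixed $\bm y$. Put $\bm z=\bm g(\bm y)$, $\partial_i=\partial/\partial z_i$ and $\varphi(\bm z)=\phi_p(\bm z;\bm0,\bP)$. Differentiating $y_i=\xi_i+\omega_{ii}\tau_{h_i}(z_i)$ gives $\dot g_i=-u_i(z_i)$, where
\[
u_i(z)=\frac{\dot\xi_ie^{-h_iz^2/2}+\dot\omega_{ii}z+\omega_{ii}\dot h_iz^3/2}{\omega_{ii}(1+h_iz^2)}.
\]
Differentiating again in $y_i$ gives $\dot g_i'/g_i'=-u_i'(z_i)$. At $\bm\eta=\bm0$, the pdf \eqref{eq:q} satisfies $q=\varphi$ and $\partial q/\partial\eta_i=-b\,\partial_i\varphi$. It also satisfies $\partial q/\partial\bar\Psi_{ij}=\partial_i\partial_j\varphi$, an identity of \citet{Plackett} that is immediate from the Gaussian characteristic function. Since $f=q(\bm g)\prod_ig_i'$, the score $S=\dot f/f$, viewed as a function of $\bm z$, obeys
\[
S\varphi=-\sum_i\partial_i\{v_i(z_i)\varphi\}+\sum_{i<j}\dot{\bar\Psi}_{ij}\,\partial_i\partial_j\varphi,\qquad v_i=u_i+b\dot\eta_i .
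\]
Both $v_i$ and $v_i'$ grow at most polynomially. Hence $\dot{\bm\theta}^\top\mathcal I\dot{\bm\theta}=\E(S^2)$ is finite, and for smooth $G$ with derivatives of polynomial growth, integration by parts gives
\begin{equation}\label{eq:ibp}
\E(SG)=\sum_i\E(v_i\,\partial_iG)+\sum_{i<j}\dot{\bar\Psi}_{ij}\,\E(\partial_i\partial_jG).
\end{equation}

Suppose that $\E(S^2)=0$. Taking $G=\int_0^{z_i}v_i(z)\,\mathrm dz$ in \eqref{eq:ibp} gives $\E(v_i^2)=0$, so $v_i\equiv0$ for each $i$. Taking $G=z_iz_j$ then gives $\dot{\bar\Psi}_{ij}=0$. Conversely, these conditions imply $S=0$.

It remains to solve $v_i\equiv0$, which reads
\[
\dot\xi_ie^{-h_iz^2/2}+b\,\omega_{ii}\dot\eta_i(1+h_iz^2)+\dot\omega_{ii}z+\omega_{ii}\dot h_iz^3/2\equiv0 .
\]
The odd part vanishes exactly when $\dot\omega_{ii}=\dot h_i=0$. If $h_i>0$, letting $z\to\infty$ in the even part gives $\dot\eta_i=0$, and then $\dot\xi_i=0$. If $h_i=0$, the even part vanishes exactly on the line $\dot\xi_i=-b\,\omega_{ii}\dot\eta_i$.
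\end{proof}

For $p=2$, this is MG's Proposition 11 with the necessary and sufficient hypothesis added. For $p>2$, it proves their conjecture under the same hypothesis. The condition $\bm h\ne\bm0$ that MG impose when testing $\bm\eta=\bm0$ does not ensure nonsingularity. If a single $h_i$ vanishes, the score for $\eta_i$ is $b\,\omega_{ii}$ times the score for $\xi_i$, as their own list of scores confirms.

\section{Discussion}

The distributions of the $\SNTH$ family follow from the linear representation \eqref{eq:X}, all its product moments from the identity \eqref{eq:tilt}, and the rank of its information matrix at symmetry from two test functions in \eqref{eq:ibp}. Proposition \ref{p:main} also covers mixed moments of orders three and four, which MG did not obtain. Mardia's multivariate skewness and kurtosis are polynomials in the moments of order at most four and the entries of the inverse covariance matrix. They therefore have finite closed-form expressions whenever $4h_i(1+\eta_i^2)<1$ for all $i$.

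We have not revisited MG's definition of a canonical form (their Proposition 10) or their estimation algorithm. Nor have we derived the limiting law of the likelihood ratio statistic for $\bm\eta=\bm0$. When some $h_i=0$, the parameter lies on the boundary and the information matrix is singular, so that case needs a separate analysis.

{\footnotesize
\begin{thebibliography}{99}
\bibitem[Arellano-Valle et~al.(2006)]{ABG} R.~B. Arellano-Valle, M.~D. Branco, and M.~G. Genton. A unified view on skewed distributions arising from selections. {\em Canadian Journal of Statistics}, 34:581--601, 2006.
\bibitem[Azzalini and Capitanio(2014)]{AC} A. Azzalini and A. Capitanio. {\em The Skew-Normal and Related Families}. Cambridge University Press, 2014.
\bibitem[Azzalini and Dalla~Valle(1996)]{AD} A. Azzalini and A. Dalla Valle. The multivariate skew-normal distribution. {\em Biometrika}, 83:715--726, 1996.
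\bibitem[Field and Genton(2006)]{FG} C. Field and M.~G. Genton. The multivariate $g$-and-$h$ distribution. {\em Technometrics}, 48:104--111, 2006.
\bibitem[Genton et~al.(2001)]{GHL} M.~G. Genton, L. He, and X. Liu. Moments of skew-normal random vectors and their quadratic forms. {\em Statistics and Probability Letters}, 51:319--325, 2001.
\bibitem[Goerg(2015)]{Goerg} G.~M. Goerg. The Lambert way to Gaussianize heavy-tailed data with the inverse of Tukey's $h$ transformation as a special case. {\em The Scientific World Journal}, 2015:909231, 2015.
\bibitem[Gupta and Huang(2002)]{GH} A.~K. Gupta and W.-J. Huang. Quadratic forms in skew normal variates. {\em Journal of Mathematical Analysis and Applications}, 273:558--564, 2002.
\bibitem[Hallin and Ley(2012)]{HL} M. Hallin and C. Ley. Skew-symmetric distributions and Fisher information -- a tale of two densities. {\em Bernoulli}, 18:747--763, 2012.
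\bibitem[Ley and Paindaveine(2010)]{LP} C. Ley and D. Paindaveine. On the singularity of multivariate skew-symmetric models. {\em Journal of Multivariate Analysis}, 101:1434--1444, 2010.
\bibitem[Mondal and Genton(2023)]{MG} S. Mondal and M.~G. Genton. A multivariate skew-normal-Tukey-$h$ distribution. arXiv:2310.11779, 2023.
\bibitem[Plackett(1954)]{Plackett} R.~L. Plackett. A reduction formula for normal multivariate integrals. {\em Biometrika}, 41:351--360, 1954.
\bibitem[Segers et~al.(2014)]{SAW} J. Segers, R. van den Akker, and B.~J.~M. Werker. Semiparametric Gaussian copula models: geometry and efficient rank-based estimation. {\em Annals of Statistics}, 42:1911--1940, 2014.
\bibitem[Tallis(1961)]{Tallis} G.~M. Tallis. The moment generating function of the truncated multi-normal distribution. {\em Journal of the Royal Statistical Society, Series B}, 23:223--229, 1961.
\bibitem[Vila et~al.(2024)]{Vila} R. Vila, H. Saulo, L. Santos, J. Monteiros, and F. Quintino. Family of multivariate extended skew-elliptical distributions: statistical properties, inference and application. arXiv:2408.17410, 2024.
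\bibitem[Xu and Genton(2017)]{XG} G. Xu and M.~G. Genton. Tukey $g$-and-$h$ random fields. {\em Journal of the American Statistical Association}, 112:1236--1249, 2017.
\end{thebibliography}
}

\end{document}
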